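\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\DeclareMathOperator{\Div}{div}
\title{The exact order of differentiability of pressure functionals in optimal
control of two-phase Navier-Stokes equations with surface tension}
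\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how smoothly the pressure of a sharp interface two-phase
Navier-Stokes flow with surface tension depends on a distributed control. The
setting is that of Diehl, Haubner, Ulbrich and Ulbrich: the fluids fill
$\R^{n+1}$, the interface is a graph, the data are small and $p>n+3$. For
controls in $L_p(0,t_0;H^s_p)$, $s\ge0$, we consider least squares functionals
that observe the pressure in a ball away from the interface. If the densities
differ, then the reduced functional is of class $C^\alpha$ if and only if
$\alpha<s+1-1/p$, or $\alpha=s+1-1/p$ and this number is not an integer. For
every other $\alpha$ the corresponding difference quotients along one fixed
smooth direction are unbounded at a generic control. For $s=1$, where continuous
differentiability is known, the derivative is therefore locally H\"older
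continuous with exponent $1-1/p$ and with no larger exponent. For $s\le1/p$ even
G\^ateaux differentiability fails. The loss of $1/p$ is due to the density
contrast, since for equal densities every order below $s+1$ is attained.
\end{abstract}

{\bf Keywords.~} two-phase flow, surface tension, sharp interface,
Navier-Stokes equations, pressure tracking, differentiability, optimal control

\section{Introduction}
We study two viscous incompressible fluids in $\R^{n+1}$, $n\ge1$, that are
separated by a sharp interface $\Gamma(t)$. Fluid $i=1,2$ occupies the domain
$\Omega_i(t)$, where the density $\rho$ and the viscosity $\mu$ take constant
values $\rho_i,\mu_i>0$. Let $\nu$ be the unit normal pointing into
$\Omega_2(t)$, $V$ the normal velocity and $\kappa=-\Div_\Gamma\nu$ the
curvature of $\Gamma(t)$. The bracket $[\,\cdot\,]$ stands for the trace from
$\Omega_2(t)$ minus the trace from $\Omega_1(t)$. With
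$D(u)=\nabla u+\nabla u^\top$, a surface tension coefficient $\sigma>0$ and a
control $c$, the velocity $u$ and the pressure $q$ satisfy
\begin{align}\label{P}
\begin{aligned}
\rho(\partial_tu+u\cdot\nabla u)-\mu\Delta u+\nabla q=c,\quad \Div u&=0
 &&\text{in }\Omega_1(t)\cup\Omega_2(t),\\
[qI-\mu D(u)]\nu=\sigma\kappa\nu,\quad [u]=0,\quad V&=u\cdot\nu
 &&\text{on }\Gamma(t),\\
u(0)=u_0,\quad \Gamma(0)&=\Gamma_0
\end{aligned}
\end{align}
for $t\in J=(0,t_0)$. We ask how many derivatives with respect to $c$ a pressure
tracking functional
\begin{equation}\label{Jdef}
\cJ(c)=\frac12\int_J\int_\omega\chi\,|q-q_d|^2\,d(x,y)\,dt
\end{equation}
possesses. Here $\omega$ is a ball at positive distance from the interface,
$0\ne\chi\in L_\infty(\omega)$ is a nonnegative weight,
$q_d\in L_2(J\times\omega)$, and $q(t,\cdot)$ is normalized to have mean value
zero on $\omega$.

Well-posedness of \eqref{P} in spaces of $L_p$-maximal regularity was
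established for $c=0$ by Pr\"uss and Simonett \cite{PS}, see \cite{KPW} for
bounded domains. On this basis Diehl, Haubner, Ulbrich and Ulbrich \cite{DHUU}
analyzed the control-to-state mapping for small data and $p>n+3$. If the control
is prescribed in coordinates that flatten the interface, they obtain derivatives
of all orders for the transformed state. For a control in physical coordinates
they assume $c\in L_p(J;H^1_p)$ and obtain one continuous derivative, in
particular for a class of objective functions that involve the pressure. This is
the closest earlier work, and we are not aware of a later publication that gives
a higher order of smoothness for these functionals or an obstruction to it. The
question matters for optimization, since second order conditions and Newton's
method, as developed for a single fluid in \cite{HK}, need more than one
derivative.

It is known that the pressure is more delicate than the velocity when the force
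has negative regularity. For a single fluid with a fixed no-slip boundary see
\cite{Simon,KS}; sharp pressure estimates for the Stokes resolvent problem are
given in \cite{Tolksdorf}. In our problem the force is a function, and terms of
negative regularity arise only when the interface is moved through it.

In this paper we find the exact order of smoothness of \eqref{Jdef} in the small
data setting of \cite{DHUU}, with fixed initial data and controls in
$L_p(J;H^s_p)$ for arbitrary $s\ge0$. For $\rho_1\ne\rho_2$ this order is
\[
\alpha_s:=s+1-1/p,
\]
and it is attained if and only if it is not an integer. In other words, $\cJ$ is
of class $C^\alpha$ precisely if $H^{s+1}_p(\R)\subset C^\alpha(\R)$. For all
other $\alpha$ the failure occurs at a dense $G_\delta$ set of controls and along
a single smooth direction. For $s=1$ the result of \cite{DHUU} can thus be
improved for \eqref{Jdef} by the H\"older exponent $1-1/p$, but not further. For
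$s\le1/p$ the functional is not differentiable, although the interface still
depends differentiably on the control. Keeping the observation away from the
pressure jump does not remove this effect. For $\rho_1=\rho_2$ the loss of $1/p$
does not occur, whatever the viscosities are.

The mechanism is the following. A force $\cos(\lambda t)g$ with large $\lambda$
hardly moves the fluids, but it creates the pressure $\cos(\lambda t)Q$, where
$\Div(\rho^{-1}(\nabla Q-g))=0$. If $g$ is divergence free with stream function
$\Psi$, then $Q$ is determined by the values of $\Psi$ on the interface, and for
$\rho_1\ne\rho_2$ it is felt at every distance. A displacement of the interface
therefore exposes the regularity of $\Psi\in H^{s+1}_p$ in the normal variable.
We make this rigorous with forces that are concentrated in a thin layer and with
Baire's theorem. Displacing a concentrated perturbation by more than its width is
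an idea that was used for the Euler equations in \cite{Inci}. The matching
positive result rests on an estimate of the linearized problem one derivative
below maximal regularity and on a multiplicative inequality for its pressure. For
the latter we test with the solution of a transmission problem, as in
\cite[Cor.~3.2]{KPW}.

Section \ref{sec:2} introduces the transformed problem and the results of
\cite{PS} that we use. Section \ref{sec:3} contains the positive results, in
\ref{sec:31} for the transformed problem and in \ref{sec:32} in physical
coordinates (Theorem \ref{thm:pos}). Section \ref{sec:4} shows that they are
sharp. The lower bound (Theorem \ref{thm:neg}) is proved in \ref{sec:41}, and
\ref{sec:42} draws the conclusions for optimization methods.

\section{The problem with a flat interface}\label{sec:2}
Throughout, $p>n+3$ and $t_0>0$ are fixed and $p'=p/(p-1)$. Points are written as
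$(x,y)\in\R^n\times\R$, $e_y$ is the last unit vector and
$\dot\R^{n+1}=\{y\ne0\}$. We use Bessel potential spaces $H^s_p$,
Sobolev-Slobodetskii spaces $W^s_p$ and homogeneous spaces $\dot H^{\pm1}_p$,
and we do not indicate the number of components. A left subscript $0$ means that
all existing traces at $t=0$ vanish. For $s\in\R$ let
\[
\U^s:=L_p(J;H^s_p(\R^{n+1}))\quad\text{with norm }\|\cdot\|_s,
\]
while $\|\cdot\|_\infty$ is the supremum norm. A mapping on an open subset of a
Banach space is of class $C^\alpha$ if it has continuous Fr\'echet derivatives up
to order $\lfloor\alpha\rfloor$ and if, for noninteger $\alpha$, the last one is
locally H\"older continuous with exponent $\alpha-\lfloor\alpha\rfloor$. For
$\alpha\ge1$ the chain rule and the implicit function theorem hold in this class.

As in \cite{PS,DHUU}, let $\Omega_1(t)=\{y<h(t,x)\}$ with $h(0)=h_0$. We set
\[
(T_hf)(t,x,y)=f(t,x,y+h(t,x)),\qquad \hat u=(v,w)=T_hu,\quad \pi=T_hq,\quad
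\hat c=T_hc.
\]
The coefficients $\hat\rho=T_h\rho$ and $\hat\mu=T_h\mu$ are constant in each
half space. Let $\gamma$ be the trace on $\{y=0\}$, $\delta_0$ the surface
measure of this plane, and
\[
B=\binom{\nabla h}{0}e_y^\top,\quad A=I-B,\quad
\Xi=\hat\mu\bigl(A\nabla\hat u+(A\nabla\hat u)^\top\bigr)A,\quad
b=A^\top\hat u-\partial_th\,e_y,
\]
where $\nabla\hat u=(\partial_i\hat u_j)_{ij}$. Note that $A^{-1}=I+B$. With
$\kappa=\Div_x(\nabla h/\sqrt{1+\nabla h\cdot\nabla h})$ and the row-wise
divergence, \eqref{P} becomes
\begin{align}\label{Pdiv}
\begin{split}
&\hat\rho\,\partial_t\hat u+\hat\rho\,(b\cdot\nabla)\hat u-\Div\Xi+A\nabla\pi
=\hat c+\sigma\kappa Ae_y\delta_0,\\
&\Div(A^\top\hat u)=0,\qquad \partial_th=\gamma w-\gamma v\cdot\nabla h.
\end{split}
\end{align}
Here the derivatives are distributional on $J\times\R^{n+1}$, so that the
coefficient of $\delta_0$ is the stress condition. For $z=(\hat u,\pi,h)$ we
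define, now with derivatives in $\dot\R^{n+1}$,
\[
Lz=\bigl(\hat\rho\,\partial_t\hat u-\hat\mu\Delta\hat u+\nabla\pi,\ \Div\hat u,\
-[\hat\mu D(\hat u)]e_y+([\pi]-\sigma\Delta h)e_y,\ \partial_th-\gamma w\bigr).
\]
Collecting the nonlinear terms in $N(z)$ as in \cite[Sect.~2]{PS}, we can write
\eqref{Pdiv} as
\begin{equation}\label{Ptrans}
Lz=N(z)+(\hat c,0),\qquad (\hat u(0),h(0))=(\hat u_0,h_0).
\end{equation}
The spaces of maximal regularity are
\begin{align*}
\E_1&=\{\hat u\in H^1_p(J;L_p(\R^{n+1}))\cap L_p(J;H^2_p(\dot\R^{n+1})):
 [\hat u]=0\},\qquad \E_2=L_p(J;\dot H^1_p(\dot\R^{n+1})),\\
\E_3&=W^{1/2-1/(2p)}_p(J;L_p(\R^n))\cap L_p(J;W^{1-1/p}_p(\R^n)),\\
\E_4&=W^{2-1/(2p)}_p(J;L_p(\R^n))\cap H^1_p(J;W^{2-1/p}_p(\R^n))\\
&\qquad\cap W^{1/2-1/(2p)}_p(J;H^2_p(\R^n))\cap L_p(J;W^{3-1/p}_p(\R^n)),\\
\E&=\{z:(\hat u,\pi,[\pi],h)\in\E_1\times\E_2\times\E_3\times\E_4\},\\
\F_2&=H^1_p(J;\dot H^{-1}_p(\R^{n+1}))\cap L_p(J;H^1_p(\dot\R^{n+1})),\\
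\F_4&=W^{1-1/(2p)}_p(J;L_p(\R^n))\cap L_p(J;W^{2-1/p}_p(\R^n)),\qquad
\F=\U^0\times\F_2\times\E_3\times\F_4,
\end{align*}
where $\pi$ is taken modulo functions of $t$. The initial data are fixed. They
are assumed to satisfy
\begin{equation}\label{init}
\begin{gathered}
\Div u_0=0,\quad [u_0]=0,\quad [\mu D(u_0)]\nu(0)\text{ is parallel to }\nu(0),\\
\|\hat u_0\|_{W^{2-2/p}_p(\dot\R^{n+1})}+\|h_0\|_{W^{3-2/p}_p(\R^n)}<\varepsilon_0.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:PS}
\begin{itemize}
\item[a)] $L:{}_0\E\to{}_0\F$ is an isomorphism, and $\|z\|_\E\le C\|Lz\|_\F$
for all $z\in\E$ with $\hat u(0)=0$, $h(0)=0$.
\item[b)] $N:\E\to\F$ is real analytic, $N(0)=0$, $DN(0)=0$, and $DN(z)$ maps
${}_0\E$ into ${}_0\F$.
\item[c)] For each $\eta>0$ there is $\varepsilon_0>0$ such that, under
\eqref{init}, problem \eqref{Ptrans} with $\hat c=0$ has a solution $z_*$ with
$\|z_*\|_\E\le\eta$.
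\item[d)] $\E_1\hookrightarrow C(\bar J;H^1_p(\R^{n+1})\cap W^1_\infty(\R^{n+1}))$,
$\E_4\hookrightarrow C^1(\bar J;BC^1(\R^n))\cap C(\bar J;BC^2(\R^n))$, and $\E_3$
is a multiplication algebra.
\end{itemize}
\end{theorem}
\begin{proof}
See \cite[Thm.~5.1, Lem.~6.1, Prop.~6.2, Thm.~6.3]{PS}.
\end{proof}

The next lemma is the differentiability result of \cite[Sect.~3.1]{DHUU} for
fixed initial data. We admit complex valued $\hat c$, because bounds for the
first derivative then control all higher ones.

\begin{lemma}\label{lem:hol}
For every small $\eta>0$ there is $\varepsilon_0\in(0,\eta]$ such that, under
\eqref{init} and for complex valued $\hat c$ with $\|\hat c\|_0<\varepsilon_0$,
problem \eqref{Ptrans} has exactly one solution $z=\hS(\hat c)\in z_*+{}_0\E$
with $\|z-z_*\|_\E\le\eta$. The mapping $\hS$ is holomorphic and
\begin{equation}\label{DS}
\|D\hS(\hat c)f-L^{-1}(f,0)\|_\E\le C\eta\|f\|_0 .
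\end{equation}
\end{lemma}
\begin{proof}
Near $0$ the mapping $N$ extends holomorphically, by the same formulas, and
$\|DN(z)\|\le C\eta$ for $\|z\|_\E\le2\eta$. Hence
$\tilde z\mapsto L^{-1}(N(z_*+\tilde z)-N(z_*)+(\hat c,0))$ is a contraction of
the closed $\eta$-ball of ${}_0\E$ if $\eta$ and $\varepsilon_0/\eta$ are small.
The implicit function theorem gives holomorphy and
$D\hS(\hat c)f=(L-DN(z))^{-1}(f,0)$, and thus \eqref{DS}.
\end{proof}

Finally, let $\omega$ be a ball of radius $r_0$ with $\bar\omega\subset\{y<0\}$
and let $\omega_r$ be the concentric ball of radius $r$. We fix $r_1>r_0$ and a
box $K=(-R_0,R_0)^n\times(-R_0,0)$, $R_0\ge1$, with $\bar\omega_{r_1}\subset K$.
We take $\eta$ so small that all solutions of Lemma \ref{lem:hol} satisfy
\begin{equation}\label{small}
\|h\|_\infty<\operatorname{dist}(\omega_{r_1},\partial K),\qquad
\|h\|_\infty+\|\nabla_{(t,x)}h\|_\infty\le\tfrac18,\qquad \|\hat u\|_\infty\le1.
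\end{equation}
In particular, $\bar\omega_{r_1}\subset\Omega_1(t)$ for real solutions. Below,
$\eta$ and with it $\varepsilon_0$ are decreased finitely many times,
independently of $s$ and $\alpha$. Constants $C$ do not depend on $\eta$.

\section{Smoothness with respect to controls}\label{sec:3}
\subsection{Estimates for the transformed problem}\label{sec:31}
A variation $\delta h$ changes $T_hc$ by $\partial_y(\delta h\,T_hc)$, which for
$c\in\U^0$ lies only in $\U^{-1}$. We therefore need the weaker norm
$\|z\|_w:=\|\hat u\|_\X+\|h\|_\Y$, where
\[
\HH={}_0H^{1/2}_p(J;L_p(\R^{n+1})),\quad \X=\HH\cap\U^1,\quad
\Y={}_0H^1_p(J;W^{1-1/p}_p(\R^n))\cap L_p(J;W^{2-1/p}_p(\R^n)).
\]
We recall some standard facts on anisotropic spaces, see \cite{MS,PSbook}. Since
$p>n+3\ge4$, the trace and mixed derivative theorems give
\begin{equation}\label{emb}
\Y\hookrightarrow C(\bar J;BC^1(\R^n))\cap{}_0W^{3/4}_p(J;H^1_p(\R^n)),\qquad
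\nabla\in\mathcal L(\Y,{}_0\E_3),\qquad \gamma\in\mathcal L(\X,{}_0\E_3).
\end{equation}
The operator $1+\partial_t-\Delta_x$ with zero initial value is invertible on
$L_p(J\times\R^n)$ and has bounded imaginary powers. Its square root $\Lambda$
has the domain ${}_0H^{1/2}_p(J;L_p)\cap L_p(J;H^1_p)$, and $\Lambda^{-1}$ is the
convolution with a multiple of the integrable kernel
$t^{-(n+1)/2}e^{-t-|x|^2/(4t)}1_{t>0}$. The operators $\Lambda^{-1}$ and
$\nabla_x\Lambda^{-1}$ are bounded on $L_p(J;W^r_p(\R^n))$, $r\ge0$, and, with
$y$ as a parameter, on $\U^0$. Moreover, the operators
\begin{equation}\label{Lam}
\partial_t\Lambda^{-1}:\HH\to\U^0,\quad \Lambda:{}_0\E_1\to\X,\quad
(\partial_y+\Lambda)^{-1}:\U^0\to\X,\quad \Lambda^{-1}:{}_0\E_3\to{}_0\F_4
\end{equation}
are bounded. The second statement is the mixed derivative theorem. The third
follows from $(\partial_y+\Lambda)^{-1}=(\Lambda-\partial_y)(1+\partial_t-\Delta)^{-1}$.
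The last one holds because ${}_0\E_3$ and ${}_0\F_4$ are the real interpolation
spaces of $\Lambda^2$ of orders $1/2-1/(2p)$ and $1-1/(2p)$. Finally, the trace
theorem for $H^1_{p'}(\R^{n+1})$ yields by duality
\begin{equation}\label{surf}
\|k\delta_0\|_{-1}\le C\|k\|_{L_p(J\times\R^n)},\qquad
\|(\Div_xk)\delta_0\|_{-1}\le C\|k\|_{L_p(J;W^{1-1/p}_p(\R^n))}.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $z\in{}_0\E$, $f\in\U^{-1}$ and $m,g\in{}_0H^1_p(J;L_p(\R^{n+1}))$ satisfy in
the sense of distributions
\[
\hat\rho\,\partial_t\hat u-\Div(\hat\mu D(\hat u))+\nabla\pi
-\sigma\Delta h\,e_y\delta_0=f+\partial_tm,\qquad
\Div\hat u=\partial_yg,\qquad \partial_th-\gamma w=k.
\]
Then $\|z\|_w\le C\mathcal N$, where
$\mathcal N=\|f\|_{-1}+\|m\|_\HH+\|g\|_\HH+\|\partial_yg\|_0+\|k\|_{\E_3}$.
\end{lemma}
\begin{proof}
We remove the normal derivatives from the data and then apply $\Lambda^{-1}$.
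The field $u_1=\nabla\Delta^{-1}\partial_yg$ has divergence $\partial_yg$, and
$\|u_1\|_\X\le C\mathcal N$ by the boundedness of the Riesz transforms. Write
\[
f+\Div(\hat\mu D(u_1))=f_0+\sum_{j=1}^n\partial_{x_j}f_j+\partial_y\binom{f'}{f''},
\]
where $f''$ is scalar and $f_0,f_j,f',f''$ are bounded by $C\mathcal N$ in
$\U^0$. Put $a=-(\partial_y+\Lambda)^{-1}(f'/\hat\mu)$ and $u_2=(a,0)$. Then
$\|u_2\|_\X\le C\mathcal N$ and
$\hat\mu D(u_2)e_y=(\hat\mu\,\partial_ya,0)=-(f',0)-\hat\mu\Lambda u_2$. Hence
$u'=\hat u-u_1-u_2\in\X$ and $\pi'=\pi-f''$ satisfy
\[
\hat\rho\,\partial_tu'-\Div(\hat\mu D(u'))+\nabla\pi'-\sigma\Delta h\,e_y\delta_0
=f_0+\sum_{j=1}^n\partial_{x_j}\tilde f_j+\partial_t\tilde m
-\partial_y(\hat\mu\Lambda u_2)
\]
with $\tilde f_j=f_j+\hat\mu D(u_2)e_j$ and $\tilde m=m-\hat\rho(u_1+u_2)$.
This remains true after extension by zero to $t<0$. Set
$Z=(U,\Pi,H)=\Lambda^{-1}(u',\pi',h)$. The convolution is defined for $\pi$,
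since $\pi(t,\cdot)$ grows at most linearly by Morrey's inequality. We obtain
\begin{gather}\label{lifted}
\hat\rho\,\partial_tU-\Div(\hat\mu D(U))+\nabla\Pi-\sigma\Delta H\,e_y\delta_0
=F-[\hat\mu]\,\gamma u_2\,\delta_0,\\
\Div U=F_d:=-\Div_x\Lambda^{-1}a,\qquad
\partial_tH-\gamma U\cdot e_y=k':=\Lambda^{-1}(k+\gamma u_1\cdot e_y),\notag
\end{gather}
where $F=\Lambda^{-1}f_0+\sum_j\partial_{x_j}\Lambda^{-1}\tilde f_j
+\partial_t\Lambda^{-1}\tilde m-\hat\mu\,\partial_yu_2$. By \eqref{emb} and
\eqref{Lam},
\[
\|F\|_0+\|F_d\|_{\F_2}+\|\gamma u_2\|_{\E_3}+\|k'\|_{\F_4}\le C\mathcal N.
\]

We check that $Z\in\E$. Since $u'\in\X$, we have
$U\in{}_0H^1_p(J;L_p)\cap\U^1$ and $\nabla_x\nabla U\in\U^0$. Also
$\nabla_x\Pi=\Lambda^{-1}\nabla_x\pi-\nabla_x\Lambda^{-1}f''\in\U^0$. In each
half space the divergence equation now gives $\partial_y^2U\cdot e_y\in L_p$,
the last component of \eqref{lifted} gives $\partial_y\Pi\in L_p$, and the other
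components give $\partial_y^2U\in L_p$. Convolution with an integrable kernel
supported in $t\ge0$ preserves ${}_0\E_4$, so $H\in{}_0\E_4$. The singular part
of \eqref{lifted} then shows that
$[\Pi]=2[\hat\mu\,\partial_yU\cdot e_y]+\sigma\Delta H\in\E_3$.

Thus $LZ=(F+\hat\mu\nabla F_d,F_d,-[\hat\mu]\gamma u_2,k')$, and Theorem
\ref{thm:PS}~a) yields $\|Z\|_\E\le C\mathcal N$. By \eqref{Lam} this bounds
$u'=\Lambda U$, and hence $\hat u$, in $\X$. The identities
$h=\Lambda^{-1}(H+\partial_tH)-\Div_x\Lambda^{-1}\nabla H$ and
$\partial_th=\gamma w+k$ bound $h$ in $\Y$.
\end{proof}

\begin{proposition}\label{prop:weak}
Let $\|\hat c\|_0<\varepsilon_0$, $f\in\U^0$ and
$\delta z=(\delta\hat u,\delta\pi,\delta h)=D\hS(\hat c)f$. Then
\begin{equation}\label{weak}
\|\delta z\|_w\le C\bigl(\|f-\partial_tm\|_{-1}+\|m\|_\HH\bigr)\qquad
\forall\,m\in{}_0H^1_p(J;L_p(\R^{n+1})).
\end{equation}
\end{proposition}
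\begin{proof}
Let $z=\hS(\hat c)$, so that $\|z\|_\E\le2\eta$. Differentiation of \eqref{Pdiv}
gives
\begin{gather}\label{lin}
\hat\rho\,\partial_t\delta\hat u-\Div\delta\Xi+A\nabla\delta\pi
-\sigma\,\delta\kappa\,Ae_y\delta_0=f+R,\\
\Div\delta\hat u=\partial_yg,\qquad \partial_t\delta h-\gamma\delta w=-\gamma g,
\qquad g=\delta v\cdot\nabla h+v\cdot\nabla\delta h,\label{lin2}
\end{gather}
where, with the gradient of $\pi$ taken in $\dot\R^{n+1}$,
\[
R=-\hat\rho(\delta b\cdot\nabla)\hat u-\hat\rho(b\cdot\nabla)\delta\hat u
-\delta A\nabla\pi+(\sigma\kappa-[\pi])\,\delta A\,e_y\delta_0 .
\]
The norm $\|\delta h\|_\Y$ controls $\|\nabla\delta h\|_\infty$ and
$\|\partial_t\delta h\|_{L_p(J;L_\infty)}$. By Theorem \ref{thm:PS}~d), the
first three terms of $R$ are therefore bounded by $C\eta\|\delta z\|_w$ in
$\U^0$. By \eqref{surf} the last one has the same bound in $\U^{-1}$. Next,
$\delta\Xi=\hat\mu D(\delta\hat u)+\Xi_1$ with
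$|\Xi_1|\le C(|\nabla h||\nabla\delta\hat u|+|\nabla\hat u||\nabla\delta h|)$.
Moreover, $\delta\kappa=\Delta\delta h+\Div_xk_1$, where $k_1$ is the product of
$\nabla\delta h$ with a matrix of norm at most $C\eta$ in $C(\bar J;BC^1)$. Hence
\[
\|R\|_{-1}+\|\Xi_1\|_0+\|(\Div_xk_1)\delta_0\|_{-1}\le C\eta\|\delta z\|_w.
\]
We multiply \eqref{lin} by $A^{-1}=I+B$. This gives the first equation of Lemma
\ref{lem:flat} for $\delta z$ with right hand side $\tilde f+\partial_t\tilde m$,
where $\tilde m=A^{-1}m-\hat\rho B\delta\hat u$ and
\[
\tilde f=A^{-1}(f-\partial_tm+R)+B\Div\delta\Xi+\Div\Xi_1
+\sigma(\Div_xk_1)e_y\delta_0+\partial_tB\,(\hat\rho\,\delta\hat u-m).
\]
Since $B$, $\nabla B$ and $\partial_tB$ are bounded by $C\eta$, multiplication by
$B$ has norm at most $C\eta$ on $\U^{-1}$ and, by interpolation, on $\HH$. Thus
\[
\|\tilde f\|_{-1}+\|\tilde m\|_\HH\le
C(\|f-\partial_tm\|_{-1}+\|m\|_\HH)+C\eta\|\delta z\|_w .
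\]
In the same way $\|\partial_yg\|_0$ and $\|\delta v\cdot\nabla h\|_\HH$ are at
most $C\eta\|\delta z\|_w$. So is $\|\gamma g\|_{\E_3}$, by \eqref{emb} and the
algebra property. For the remaining term we use
$H^1_p(\R^{n+1})\hookrightarrow L_\infty(\R^n;L_p(\R))$, which gives
$\sup_{t,x}\|v(t,x,\cdot)\|_{L_p(\R)}\le C\eta$. Splitting the time differences
of the product, we find
\[
\|v\cdot\nabla\delta h\|_\HH\le C\|v\cdot\nabla\delta h\|_{W^{3/4}_p(J;L_p)}
\le C\eta\bigl(\|\nabla\delta h\|_{W^{3/4}_p(J;L_p)}+\|\nabla\delta h\|_\infty\bigr)
\le C\eta\|\delta z\|_w .
\]
Now apply Lemma \ref{lem:flat} and absorb the finite quantity
$C\eta\|\delta z\|_w$.
\end{proof}

The pressure is estimated with the help of a transmission problem.

\begin{lemma}\label{lem:trans}
Let $\|\nabla h\|_{BC^1(\R^n)}$ be small. There is a linear operator
$\cR_h:G\mapsto\nabla\psi$, with values in the gradient fields on $\R^{n+1}$,
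such that
\[
\Div(\hat\rho^{-1}A^\top A\nabla\psi-G)=0\quad\text{in }\R^{n+1}.
\]
It is bounded, uniformly in $h$, on $L_r(\R^{n+1})$ for $r\in\{p',2,p\}$ and on
$H^1_{p'}(\dot\R^{n+1})$, and for $\rho_1=\rho_2$ also on $H^1_{p'}(\R^{n+1})$.
In $\mathcal L(L_p)$ it is Lipschitz continuous with respect to
$\nabla h\in L_\infty$.
\end{lemma}
\begin{proof}
Let first $h=0$. Solving a $2\times2$ system for the values at $(x,\pm y)$, we
write $G=\hat\rho^{-1}G_e+G_o$, where $G_e$ and $G_o$ have the symmetry of the
gradient of a function that is even, respectively odd, in $y$. Define an even
$\psi_e$ and an odd $\psi_o$ by
$\nabla\psi_{e,o}=\nabla\Delta^{-1}\Div G_{e,o}$ and put
$\psi=\psi_e+\hat\rho\,\psi_o$. This function has no jump. The field
$\nabla\psi_e-G_e$ is divergence free with vanishing normal trace on $\{y=0\}$,
so it stays divergence free after multiplication by $\hat\rho^{-1}$. This defines
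$\cR_0$ on $L_r$. It commutes with $\nabla_x$, and
$\partial_y^2\psi=\hat\rho\Div G-\Delta_x\psi$ in $\dot\R^{n+1}$. Hence it is
bounded on $H^1_{p'}(\dot\R^{n+1})$. For $\rho_1=\rho_2$ it equals
$\rho_1\nabla\Delta^{-1}\Div$. All assertions now follow from the Neumann series
for $\cR_h=(I-\cR_0\hat\rho^{-1}(I-A^\top A))^{-1}\cR_0$.
\end{proof}

We apply $\cR_h$ for each fixed $t$. Let
$\PP=L_p(J;L_p(K)/\mathrm{const})$ and define $\hat Q_hf$ for $f\in\U^0$ by
\[
\nabla\hat Q_hf=\cR_h(\hat\rho^{-1}A^\top f).
\]

\begin{proposition}\label{prop:press}
In the situation of Proposition \ref{prop:weak}, let $h$ be the height function
of $\hS(\hat c)$. Then
\begin{equation}\label{press}
\|\hat Q_hf\|_\PP\le C\|f\|_{-1}^{1-1/p}\|f\|_0^{1/p},\qquad
\|\delta\pi-\hat Q_hf\|_\PP\le C\|\delta z\|_w^{1-1/p}\|\delta z\|_\E^{1/p}.
\end{equation}
If $\rho_1=\rho_2$, then $\|\delta\pi\|_\PP\le C\|f\|_{-1}$.
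\end{proposition}
\begin{proof}
The divergence maps $H^1_{p',0}(K)$ onto the functions in $L_{p'}(K)$ with mean
value zero \cite[Thm.~III.3.1]{Galdi}. It therefore suffices to test the
gradients with fields $G$ in the unit ball of $L_{p'}(J;H^1_{p',0}(K))$. Put
\[
\nabla\psi=\cR_hG,\qquad \varphi=\hat\rho^{-1}A\nabla\psi,\qquad
\Phi=G-A^\top\varphi .
\]
These fields are bounded in $L_{p'}(J;H^1_{p'}(\dot\R^{n+1}))$, and $\Phi$ is
divergence free in $\R^{n+1}$. We write $(\cdot,\cdot)$ for the bilinear integral
over $J\times\dot\R^{n+1}$. Recall that on $\R^{n+1}$ divergence free fields and
gradients in dual Lebesgue spaces annihilate each other.

For $F\in\U^0$ let $|F|_{-1}\le\|F\|_0$ be its norm as a functional on
$L_{p'}(J;H^1_{p',0}(\dot\R^{n+1}))$. We claim that
\begin{equation}\label{cut}
|(F,\varphi)|\le C|F|_{-1}^{1-1/p}\|F\|_0^{1/p}.
\end{equation}
Indeed, $\varphi(\cdot,\cdot,y)$ is bounded in $L_{p'}(J\times\R^n)$ uniformly in
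$y\ne0$. With $\zeta_\epsilon=\min(1,|y|/\epsilon)$, $0<\epsilon\le1$, the norm
of $\zeta_\epsilon\varphi$ in $L_{p'}(J;H^1_{p',0}(\dot\R^{n+1}))$ is thus at most
$C\epsilon^{-1/p}$, and the norm of $(1-\zeta_\epsilon)\varphi$ in $L_{p'}$ is at
most $C\epsilon^{1-1/p}$. Now choose $\epsilon=|F|_{-1}/\|F\|_0$.

The equations for $\psi$ and $\hat Q_hf$ give
$(\nabla\hat Q_hf,G)=(\hat\rho^{-1}A^\top A\nabla\hat Q_hf,\nabla\psi)=(f,\varphi)$.
Hence \eqref{cut} implies the first estimate in \eqref{press}.

Subtracting from $\delta\pi$ an $H^1_p$-extension of $[\delta\pi]$ to the upper
half space, we see that
\begin{equation}\label{jump}
(\nabla\delta\pi,\Phi)=-\int_{J\times\R^n}[\delta\pi]\,\gamma(\Phi\cdot e_y)\,d(t,x).
\end{equation}
By \eqref{lin2}, the field $A^\top\partial_t\delta\hat u-g_1e_y$ is divergence
free, where
\[
g_1=\delta v\cdot\nabla\partial_th+\partial_tv\cdot\nabla\delta h
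+v\cdot\nabla\partial_t\delta h .
\]
Therefore $(\hat\rho\,\partial_t\delta\hat u,\varphi)=(g_1,\partial_y\psi)$. Let
$F$ be the restriction of $R+\Div\delta\Xi$ to $\dot\R^{n+1}$. Multiplying
\eqref{lin} in $\dot\R^{n+1}$ by $\varphi$, we arrive at
\begin{equation}\label{ident}
(\nabla(\delta\pi-\hat Q_hf),G)=(F,\varphi)+(\nabla\delta\pi,\Phi)-(g_1,\partial_y\psi).
\end{equation}
Let $\Theta=\|\delta z\|_w^{1-1/p}\|\delta z\|_\E^{1/p}$. Since
$|F|_{-1}\le C\|\delta z\|_w$ and $\|F\|_0\le C\|\delta z\|_\E$, the first term
is at most $C\Theta$ by \eqref{cut}. The interpolation inequality
\[
\|k\|_{H^1_p(\R^n)}\le C\|k\|_{W^{1-1/p}_p(\R^n)}^{1-1/p}\|k\|_{W^{2-1/p}_p(\R^n)}^{1/p},
\]
applied to $\nabla\delta h$ and $\partial_t\delta h$, gives
$\|\delta\kappa\|_{L_p}+\|g_1\|_0\le C\Theta$. The multiplicative trace
inequality gives
\[
\|[\delta\Xi]\|_{L_p}\le C\|\delta\Xi\|_0^{1-1/p}
\|\delta\Xi\|_{L_p(J;H^1_p(\dot\R^{n+1}))}^{1/p}\le C\Theta .
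\]
The last component of the singular part of \eqref{lin} reads
$[\delta\pi]=e_y\cdot[\delta\Xi]e_y+\sigma\delta\kappa$. So \eqref{jump} is
bounded by $C\Theta$ as well, and \eqref{ident} proves the second estimate.

If $\rho_1=\rho_2$, then $\nabla\psi$ and $\varphi$ are bounded in
$L_{p'}(J;H^1_{p'}(\R^{n+1}))$, and we test \eqref{lin} with $\varphi$ on all of
$\R^{n+1}$. By \eqref{jump} the pressure term equals $(\nabla\delta\pi,G)$. The
time derivative again gives $(g_1,\partial_y\psi)$, and
$\|g_1\|_{-1}\le C\|\delta z\|_w$ because
$v\cdot\nabla\partial_t\delta h=\Div_x(v\,\partial_t\delta h)-\partial_t\delta h\Div_xv$.
All other terms of \eqref{lin} are bounded in $\U^{-1}$ by
$\|f\|_{-1}+C\|\delta z\|_w$. We conclude by \eqref{weak} with $m=0$.
\end{proof}

Let $(P_j)_{j\ge0}$ be an inhomogeneous Littlewood-Paley decomposition with
respect to $y$ alone, and let $\B^\beta$ be the Besov space with norm
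$\sum_j2^{j\beta}\|P_jf\|_0$. Note that $\B^0\hookrightarrow\U^0$ and
$\B^{-1}\hookrightarrow\U^{-1}$. We set
\[
\W=\X\times\PP\times\Y,\qquad
\DD=\begin{cases}\B^{1/p-1}&\text{if }\rho_1\ne\rho_2,\\
\U^{-1}&\text{if }\rho_1=\rho_2.\end{cases}
\]

\begin{corollary}\label{cor:ext}
On the ball $\|\hat c\|_0<\varepsilon_0$ the derivative $D\hS$ is bounded and
holomorphic with values in $\mathcal L(\DD,\W)$. The same holds for its height
component $D\hS^h$ with values in $\mathcal L(\U^{-1},\Y)$.
\end{corollary}
\begin{proof}
We have $\|P_jf\|_{-1}\le C2^{-j}\|P_jf\|_0$. Hence \eqref{DS}, \eqref{weak} and
\eqref{press} give $\|D\hS(\hat c)P_jf\|_\W\le C2^{j(1/p-1)}\|P_jf\|_0$, and we
can sum over $j$. The bounds on $\U^{-1}$ are contained in Propositions
\ref{prop:weak} and \ref{prop:press}. The space $\U^0$ is dense in $\DD$ and in
$\U^{-1}$, and $\hat c\mapsto D\hS(\hat c)f$ is holomorphic for $f\in\U^0$.
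Together with the uniform bounds, Cauchy's formula yields holomorphy in the
operator norm.
\end{proof}

\subsection{Results in physical coordinates}\label{sec:32}
From now on all functions are real valued. For $s\ge0$ we consider the open
convex set
\[
U^s_{ad}:=\{c\in\U^s:\|c\|_0<\varepsilon_0\}\subset\U^s
\]
and orders $\alpha>0$ with
\begin{equation}\label{adm}
\begin{cases}
\alpha<\alpha_s\ \text{ or }\ \alpha=\alpha_s\notin\N&\text{if }\rho_1\ne\rho_2,\\
\alpha<s+1\ \text{ or }\ \alpha=1&\text{if }\rho_1=\rho_2.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:shift}
Let $s\ge0$ and $T(c,h)=T_hc$ for $(c,h)\in\U^s\times BC(\bar J\times\R^n)$.
\begin{itemize}
\item[a)] $T$ is continuous into $\U^0$, and it is $C^1$ into $\U^{-1}$ with
derivative $T_h\delta c+\partial_y(\delta h\,T_hc)$. Moreover,
$\|T_hc-T_{\tilde h}c\|_{-1}\le C\|c\|_0\|h-\tilde h\|_\infty$.
\item[b)] $T$ is $C^\alpha$ into $\B^\beta$ if $0<\alpha<s-\beta$ or
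$0<\alpha=s-\beta\notin\N$.
\end{itemize}
In particular, under \eqref{adm} it is $C^\alpha$ into $\DD$ and, if
$\alpha\ge1$, it is $C^{\alpha-1}$ into $\U^0$.
\end{lemma}
\begin{proof}
a) Each $T_h$ is an isometry of $\U^0$, so continuity follows by approximation
with smooth $c$. The rest follows from
$T_{h+k}c-T_hc=\partial_y\bigl(k\int_0^1T_{h+\theta k}c\,d\theta\bigr)$.

b) It suffices to treat noninteger $\alpha\le s-\beta$. We have
$\|P_jc\|_0\le C2^{-js}\|c\|_s$, and $P_j$ commutes with $T_h$ and with
multiplication by functions of $(t,x)$. By Bernstein's inequality,
$(c,h)\mapsto T_hP_jc\in\B^\beta$ is smooth, and on bounded sets its $l$-th
derivative has norm at most $C_l2^{j(l-\alpha)}$. Thus the series
$\sum_jT_hP_jc$ converges locally uniformly together with its derivatives up to
order $l=\lfloor\alpha\rfloor$. For two arguments at distance $\epsilon$ the
$l$-th derivatives differ by at most
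$C\sum_j2^{j(l-\alpha)}\min(1,2^j\epsilon)\le C\epsilon^{\alpha-l}$.
\end{proof}

\begin{proposition}\label{prop:state}
For every $c\in U^0_{ad}$ there is exactly one $z=(\hat u,\pi,h)$ with
$z=\hS(T_hc)$. The mapping $c\mapsto z\in\E$ is continuous, and
$c\mapsto h\in BC(\bar J\times\R^n)$ is $C^1$ with
\begin{equation}\label{dh}
\delta h=D\hS^h(T_hc)\bigl(T_h\delta c+\partial_y(\delta h\,T_hc)\bigr).
\end{equation}
Under \eqref{adm}, the mapping $c\in U^s_{ad}\mapsto z-z_*\in\W$ is $C^\alpha$.
\end{proposition}
\begin{proof}
We use the identity
\begin{equation}\label{MV}
\hS(\hat c+f)-\hS(\hat c)=\int_0^1D\hS(\hat c+\theta f)f\,d\theta .
\end{equation}
With Corollary \ref{cor:ext} and Lemma \ref{lem:shift}~a) it shows that
$(c,h)\mapsto\hS^h(T_hc)$ is $C^1$ into $BC(\bar J\times\R^n)$ and has the
Lipschitz constant $C\varepsilon_0\le1/2$ with respect to $h$. The contraction
principle and the implicit function theorem give all assertions but the last.

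For $\alpha<1$ the last assertion follows directly from \eqref{MV}, because $T$
is $C^\alpha$ into $\DD$ and $h$ is $C^1$. Let $\alpha\ge1$. As $T$ is continuous
into $\U^0$ and differentiable into $\DD$, \eqref{MV} shows that $\hS\circ T-z_*$
is differentiable into $\W$ with derivative $D\hS(T)\,DT$. Both factors are
$C^{\alpha-1}$, so $\hS\circ T-z_*$ is $C^\alpha$. By the implicit function
theorem $h$ is $C^\alpha$, and by the chain rule so is $z-z_*$.
\end{proof}

The state associated with $c$ is $(u,q)=T_{-h}(\hat u,\pi)$. For sufficiently
small initial data and controls in $\U^1$ it is the solution of \eqref{P}
considered in \cite{DHUU}.

\begin{theorem}\label{thm:pos}
Let $p>n+3$, $t_0>0$ and let $\omega$ be a ball with $\bar\omega\subset\{y<0\}$.
There is $\varepsilon_0>0$ such that for all initial data satisfying
\eqref{init}, all $s\ge0$ and all $\alpha>0$ satisfying \eqref{adm} the mapping
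\[
c\in U^s_{ad}\mapsto q\in L_p(J\times\omega)
\]
and the objective function \eqref{Jdef} are of class $C^\alpha$.
\end{theorem}

The transformation back to physical coordinates costs spatial derivatives. We
recover them by an interior estimate in the spirit of Serrin \cite{Serrin}. Fix
an integer $l>\alpha+1$, let $\vartheta=1-(n+3)/p>0$, and let $\cV_R$ be the dual
of $C^l_c(\omega_R)$ with respect to the $C^l$-norm. Mollification at scale
$\epsilon<\min(1,R-r)$ gives
\begin{equation}\label{moll}
\|U\|_{L_\infty(\omega_r)}\le\epsilon^\vartheta\|U\|_{C^\vartheta(\bar\omega_R)}
+C\epsilon^{-l-n-1}\|U\|_{\cV_R}.
\end{equation}

\begin{lemma}\label{lem:int}
Let $r_0\le r<R<r_1$ and $|u_1|,|u_2|\le1$. Let $U\in C(\bar J\times\bar\omega_R)$
be divergence free with $U(0)=0$, and assume that
\[
\rho_1\partial_tU-\mu_1\Delta U+\rho_1\Div(u_1\otimes U+U\otimes u_2)-f-\Div F
\]
is curl free in $J\times\omega_R$. Then
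\[
\|U\|_{L_\infty(J;C^\vartheta(\bar\omega_r))}\le C_{r,R}\,\mathcal N,\qquad
\mathcal N=\|U\|_{L_\infty(J;\cV_R)}+\|(f,F)\|_{L_p(J\times\omega_R)}.
\]
\end{lemma}
\begin{proof}
Let $M(a)=\|U\|_{L_\infty(J\times\omega_a)}$ and $r\le a<a'\le R$. Restrict $f$
and $F-\rho_1(u_1\otimes U+U\otimes u_2)$ to $\omega_{a'}$, extend them by zero
to $f'$ and $F'$, and let $U_1$ solve the Stokes system in $\R^{n+1}$ with
coefficients $\rho_1,\mu_1$, force $f'+\Div F'$ and $U_1(0)=0$. By maximal
regularity, $U_1$ is bounded by $C(M(a')+\mathcal N)$ in
\[
H^1_p(J;H^{-1}_p)\cap L_p(J;H^1_p)\hookrightarrow C(\bar J;W^{1-2/p}_p)
\hookrightarrow C(\bar J;C^\vartheta).
\]
Extend $U_2=U-U_1$ by zero to $t<0$. Its curl solves the homogeneous heat
equation in $(-\infty,t_0)\times\omega_{a'}$. Since $\Div U_2=0$, the components
of $\Delta U_2$ are sums of first derivatives of this curl. The interior
estimates for the heat equation and for the Poisson equation give
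$|\nabla U_2|\le C(a'-a)^{-1}\|U_2\|_{L_\infty(J\times\omega_{a'})}$ in
$J\times\omega_a$. Hence
\begin{equation}\label{serrin}
\|U\|_{L_\infty(J;C^\vartheta(\bar\omega_a))}\le C(a'-a)^{-1}(M(a')+\mathcal N).
\end{equation}
We combine \eqref{moll} and \eqref{serrin} at the intermediate radius $(a+a')/2$
and take for $\epsilon$ a small multiple of $(a'-a)^{1/\vartheta}$. This yields
$M(a)\le\frac12M(a')+C(a'-a)^{-(l+n+1)/\vartheta}\mathcal N$ for all
$r\le a<a'\le R$. Since $M$ is bounded, the iteration lemma
\cite[Lem.~6.1]{Giusti} removes the term $\frac12M(a')$. So
$M((r+R)/2)\le C_{r,R}\mathcal N$, and \eqref{serrin} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
For the moment let $\pi$ have mean value zero on $K$. For
$\varphi\in C^l_c(\omega_{r_1})$ we have by \eqref{small}
\[
\int u\cdot\varphi\,d(x,y)=\int_K\hat u\cdot T_h\varphi\,d(x,y),\qquad
\int q\,\varphi\,d(x,y)=\int_K\pi\,T_h\varphi\,d(x,y).
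\]
The operator $\varphi\mapsto T_h\varphi\in L_\infty$ is a $C^{l-1}$ function of
$h$, and $\X\hookrightarrow C(\bar J;L_p)$. By Proposition \ref{prop:state},
\begin{equation}\label{weaksmooth}
c\in U^s_{ad}\mapsto(u,q)\in L_\infty(J;\cV_{r_1})\times L_p(J;\cV_{r_1})
\quad\text{is }C^\alpha .
\end{equation}

We show by induction that $c\mapsto u\in C(\bar J\times\bar\omega_r)$ is
$C^\alpha$ for every $r<r_1$. It is continuous by Proposition \ref{prop:state}.
Suppose that it is $C^k$ for an integer $0\le k<\alpha$ and every $r<r_1$. For
nearby $c,c'$ let $U$ be the difference $D^ku(c')-D^ku(c)$, applied to $k$ unit
vectors of $\U^s$. Differentiating the curl of the momentum equation $k$ times,
we see that Lemma \ref{lem:int} applies to $U$. For $k=0$ we take $u_1=u(c')$,
$u_2=u(c)$, $f=c'-c$ and $F=0$. For $k\ge1$ we take $u_1=u_2=u(c)$ and $f=0$.
Then every term of $F$ is the product of a locally bounded factor and a
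difference $D^ju(c')-D^ju(c)$ with $j<k$, so that $|F|\le C\|c'-c\|_s$. By
\eqref{weaksmooth} and Lemma \ref{lem:int}, $D^ku$ is locally H\"older continuous
with exponent $\min(1,\alpha-k)$ into $L_\infty(J;C^\vartheta(\bar\omega_r))$ for
every $r<r_1$. If $\alpha-k<1$, we are done. Otherwise $D^ku$ is locally
Lipschitz continuous in this norm and $C^1$ into $L_\infty(J;\cV_{r_1})$. Applying
\eqref{moll} to its Taylor remainder and to differences of $D^{k+1}u$, we find
that it is $C^1$ into $C(\bar J\times\bar\omega_r)$ for every $r<r_1$. This
completes the induction.

Now let $\phi$ be a radial mollifier supported in the ball of radius
$(r_1-r_0)/2$, and let $E_0$ be the fundamental solution of $\Delta$. By the mean
value property, $E=E_0-\phi*E_0$ is supported in the same ball. In $\omega_{r_1}$
we have $\Delta q=\Div c-\rho_1\Div\Div(u\otimes u)$, and therefore
\[
q=\phi*q+\sum_i\partial_iE*c_i-\rho_1\sum_{i,j}\partial_i\partial_jE*(u_iu_j)
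\qquad\text{in }J\times\omega .
\]
Convolution with $\nabla E$ and $\nabla^2E$ is bounded on $L_p$. Hence all three
terms are $C^\alpha$ into $L_p(J\times\omega)$. This is preserved when the mean
value on $\omega$ is subtracted, and $\cJ$ is a continuous quadratic function of
$q$.
\end{proof}

\section{Sharpness for objective functions involving the pressure}\label{sec:4}
\subsection{The lower bound}\label{sec:41}
For a function $\mathcal F$ of the control and a fixed direction $d$ we use the
differences
\[
\Delta^m_\tau\mathcal F(c)=\sum_{j=0}^m(-1)^{m-j}\binom mj\mathcal F(c+j\tau d).
\]
If $\mathcal F$ is $C^\alpha$ near $c$ and $m=\lceil\alpha\rceil$, then
$\Delta^m_\tau\mathcal F(c)=O(\tau^\alpha)$.

\begin{theorem}\label{thm:neg}
Let $\rho_1\ne\rho_2$ and let $p$, $t_0$ and $\omega$ be as in Theorem
\ref{thm:pos}. There are $\varepsilon_0>0$ and
$d\in C_c^\infty(J\times\R^{n+1})$ with the following property. Let \eqref{init}
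hold, let $\chi$ and $q_d$ be as in \eqref{Jdef}, let $s\ge0$, and assume that
\[
\alpha>\alpha_s\qquad\text{or}\qquad\alpha=\alpha_s\in\N .
\]
Then, with $m=\lceil\alpha\rceil$, the controls $c$ that satisfy
\begin{equation}\label{blow}
\limsup_{\tau\searrow0}\tau^{-\alpha}|\Delta^m_\tau\cJ(c)|=\infty
\end{equation}
form a dense $G_\delta$ subset of $U^s_{ad}$. In particular, $\cJ$ is not
$C^\alpha$ on any nonempty open subset of $U^s_{ad}$.
\end{theorem}

The proof needs three lemmas. The first one provides a direction that moves the
interface.

\begin{lemma}\label{lem:dir}
There are $d\in C_c^\infty(J\times\R^{n+1})$ and a nonempty open set
$O\Subset J\times\R^n$ such that, for small $\eta$, the derivative
$\delta h=Dh(c)d$ satisfies $\delta h\ge1$ on $O$ for all $c\in U^0_{ad}$.
\end{lemma}
\begin{proof}
Here and below let $\zeta\in C_c^\infty((-\frac14,\frac14))$ be equal to $1$ on
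$[-\frac18,\frac18]$. Choose $O$ and $\beta\in C_c^\infty(J\times\R^n)$ such that
$h^0:=-\Delta_x\beta\ge3$ on $O$. Put
\[
\psi=\zeta(y)\,\partial_t\bigl(\beta+\tfrac12y^2\Delta_x\beta\bigr),\qquad
u^0=(\nabla_x\partial_y\psi,-\Delta_x\psi),\qquad
\pi^0=\sigma\Delta h^0\,\zeta(y)1_{y>0}.
\]
Then $\Div u^0=0$, and on $\{y=0\}$ we have $D(u^0)e_y=0$ and
$u^0\cdot e_y=\partial_th^0$. Hence $L(u^0,\pi^0,h^0)=(f,0)$ for some
$f\in\U^0$. If $d\in C_c^\infty$ is close to $f$ in $\U^0$, then the height
component $h^d$ of $L^{-1}(d,0)$ is at least $2$ on $O$. By \eqref{dh},
\eqref{DS}, \eqref{weak} and $\|T_hd-d\|_0\le C\eta\|d\|_1$, we have
$\|\delta h-h^d\|_\infty\le C\eta(\|d\|_1+\|\delta h\|_\infty)$. For small
$\eta$ this implies $\|\delta h-h^d\|_\infty\le1$.
\end{proof}

For $c\in U^0_{ad}$ with height function $h$ and for $g\in\U^0$ let
$Q_cg=T_{-h}\hat Q_hT_hg$, normalized to have mean value zero on $\omega$. With
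the density $\rho$ of the state associated with $c$, it solves
\begin{equation}\label{Qeq}
\Div\bigl(\rho^{-1}(\nabla Q_cg-g)\bigr)=0\quad\text{in }\R^{n+1}.
\end{equation}
By Lemmas \ref{lem:trans} and \ref{lem:shift}, the operators
$Q_c:\U^0\to L_p(J\times\omega)$ are uniformly bounded, and $c\mapsto Q_cg$ is
continuous for each $g$. We write $(q_1,q_2)_\chi=\int_J\int_\omega\chi q_1q_2$
and $\|q\|_\chi^2=(q,q)_\chi$.

\begin{lemma}\label{lem:osc}
Let $g\in C_c^\infty(J\times\R^{n+1})$ and $\|c\|_0+\|g\|_0<\varepsilon_0$. Then
\[
\lim_{\lambda\to\infty}\cJ(c+\cos(\lambda t)g)=\cJ(c)+\tfrac14\|Q_cg\|_\chi^2 .
\]
\end{lemma}
\begin{proof}
Let $z$ and $z_\lambda$ be the states for $c$ and $c_\lambda=c+\cos(\lambda t)g$,
and put $\hat c=T_hc$ and $\hat g=T_hg\in C^1_c(J\times\R^{n+1})$. Then
$z_\lambda=\hS(\hat c+f_\lambda)$, where
\[
f_\lambda=\cos(\lambda t)\hat g+(T_{h_\lambda}-T_h)c_\lambda .
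\]
The function $m_\lambda=\lambda^{-1}\sin(\lambda t)\hat g$ satisfies
$\|m_\lambda\|_\HH=O(\lambda^{-1/2})$ by interpolation, and
$\|\cos(\lambda t)\hat g-\partial_tm_\lambda\|_0=O(\lambda^{-1})$. For
$\delta z_\theta=D\hS(\hat c+\theta f_\lambda)f_\lambda$, $0\le\theta\le1$, we
obtain from \eqref{weak} and Lemma \ref{lem:shift}~a) that
\[
\sup_\theta\|\delta z_\theta\|_w\le C\varepsilon_0\|h_\lambda-h\|_\infty
+O(\lambda^{-1/2}).
\]
By \eqref{MV} and \eqref{emb} the first term on the right can be absorbed. So
$\sup_\theta\|\delta z_\theta\|_w\to0$, while $\delta z_\theta$ remains bounded
in $\E$. Consequently, the height function of $\hS(\hat c+\theta f_\lambda)$
tends to $h$ in $C(\bar J;BC^1)$, uniformly in $\theta$, and
\[
\|f_\lambda-\cos(\lambda t)\hat g\|_0\le\|(T_{h_\lambda}-T_h)c\|_0
+\|(T_{h_\lambda}-T_h)g\|_0\to0 .
\]
The second estimate in \eqref{press} and Lemma \ref{lem:trans} now show that
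$\delta\pi_\theta-\cos(\lambda t)\hat Q_h\hat g\to0$ in $\PP$, uniformly in
$\theta$. Integration over $\theta$ gives
\begin{equation}\label{pilim}
\pi_\lambda-\pi-\cos(\lambda t)\hat Q_h\hat g\to0\quad\text{in }\PP .
\end{equation}
Since $h_\lambda\to h$ uniformly and the gradients of $\pi$ and $\hat Q_h\hat g$
belong to $L_p(J\times K)$, it follows that
$q_\lambda-q-\cos(\lambda t)Q_cg\to0$ in $L_p(J\times\omega)$. We insert this
into \eqref{Jdef} and apply the Riemann-Lebesgue lemma.
\end{proof}

For $\Psi\in C_c^\infty(J\times\R^{n+1})$ the field
$\nabla^\perp\Psi=\partial_y\Psi\,e_1-\partial_{x_1}\Psi\,e_y$ is divergence
free. We fix $0\ne a\in C_c^\infty(O)$ and define
\[
g_*=\nabla^\perp\bigl(a(t,x)\zeta(y)\bigr),\qquad
\ell(c)\in(\U^s)^*,\quad \ell(c)g=(Q_cg_*,Q_cg)_\chi .
\]

\begin{lemma}\label{lem:layer}
Let $\rho_1\ne\rho_2$. For every $c\in U^s_{ad}$ and every $m\ge1$,
\[
\liminf_{\tau\searrow0}\tau^{-\alpha_s}\|\Delta^m_\tau\ell(c)\|_{(\U^s)^*}>0 .
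\]
\end{lemma}
\begin{proof}
Let $Q=Q_c\nabla^\perp\Psi$. By Lemma \ref{lem:trans} we have
$\nabla Q(t)\in L_2(\R^{n+1})$. Equation \eqref{Qeq} and the divergence theorem
in both phases give, for all $\varphi$ with $\nabla\varphi\in L_2(\R^{n+1})$,
\begin{equation}\label{Qweak}
\int_{\R^{n+1}}\frac1\rho\nabla Q\cdot\nabla\varphi\,d(x,y)
=\Bigl(\frac1{\rho_2}-\frac1{\rho_1}\Bigr)\int_{\R^n}
\partial_{x_1}\bigl(\Psi(t,x,h(t,x))\bigr)\,\varphi(x,h(t,x))\,dx .
\end{equation}
The choice $\varphi=Q$ shows that $Q=0$ if $\Psi$ vanishes on the interface.
Hence $Q$ depends only on the values of $\Psi$ on the interface.

For $g_*$ these values are $a(t,x)$ by \eqref{small}. We claim that
$\|Q_cg_*\|_\chi>0$. Otherwise, for almost every $t$, the function $Q=Q_cg_*$
vanishes on a subset of $\omega$ of positive measure. It is harmonic in the
connected set $\Omega_1(t)$, so it vanishes there and has zero trace on
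$\Gamma(t)$. Then \eqref{Qweak} with $\varphi=Q$ gives $\nabla Q=0$. Since
$\rho_1\ne\rho_2$, \eqref{Qweak} now forces $\partial_{x_1}a=0$, which is
impossible for $0\ne a\in C_c^\infty(O)$.

We next produce the same interface values with a force in a thin layer. For small
$\tau$ let $\bar h_\tau$ be the mollification of $h$ in $(t,x)$ with radius
$\tau$. By \eqref{small} we have on $O$ that $|\bar h_\tau-h|\le\tau/8$ and
$|\nabla^k\bar h_\tau|\le C_k\tau^{1-k}$ for $k\ge1$. Put
\[
\Psi_\tau(t,x,y)=a(t,x)\,\zeta\Bigl(\frac{y-\bar h_\tau(t,x)}{\tau}\Bigr),\qquad
g_\tau=\nabla^\perp\Psi_\tau .
\]
Then $\Psi_\tau=a$ on the interface, and $\Psi_\tau$ is supported in
$\{(t,x)\in O,\ |y-h(t,x)|\le3\tau/8\}$. This set has measure $O(\tau)$, and
$|\nabla^kg_\tau|\le C_k\tau^{-k-1}$. Interpolating between integer orders, we
obtain
\[
\|g_\tau\|_s\le C\tau^{1/p-1-s}=C\tau^{-\alpha_s}.
\]
By Lemma \ref{lem:dir}, $h(c+j\tau d)\ge h(c)+\tau/2$ on $O$ for $1\le j\le m$
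and small $\tau$. Thus $\Psi_\tau$ vanishes on all these displaced interfaces.
Therefore $Q_{c+j\tau d}\,g_\tau=0$ for $1\le j\le m$, whereas
$Q_cg_\tau=Q_cg_*$. It follows that
\[
|\Delta^m_\tau\ell(c)\,g_\tau|=\|Q_cg_*\|_\chi^2>0
\]
for all small $\tau$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
For $i\in\N$ let $\mathcal A_i$ be the set of all $c\in U^s_{ad}$ such that
\[
|\Delta^m_\tau\cJ(c)|\le i\,\tau^\alpha\quad
\text{whenever }0<\tau\le1/i\text{ and }c+m\tau d\in U^s_{ad}.
\]
As $\cJ$ is continuous, $\mathcal A_i$ is closed in $U^s_{ad}$. The controls with
\eqref{blow} form the complement of $\bigcup_i\mathcal A_i$. By Baire's theorem
it suffices to show that no $\mathcal A_i$ has an interior point.

Suppose that $c_0$ is an interior point of $\mathcal A_i$. Choose $r>0$ small and
let $\|c-c_0\|_s<r$, $0<\tau<r$ and $g\in C_c^\infty$ with $\|g\|_s\le r$. Then
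$c+\cos(\lambda t)g\in\mathcal A_i$ for every $\lambda$, and Lemma \ref{lem:osc}
applies at each of the points $c+j\tau d$, $0\le j\le m$. Letting
$\lambda\to\infty$ with $\tau$ fixed, we find
\[
\bigl|\Delta^m_\tau\|Q_cg\|_\chi^2\bigr|\le8i\,\tau^\alpha .
\]
We use this for $g=\frac r2(g_*/\|g_*\|_s\pm g')$ with $g'\in C_c^\infty$,
$\|g'\|_s\le1$, and subtract. Since $C_c^\infty(J\times\R^{n+1})$ is dense in
$\U^s$, we get
\begin{equation}\label{ellbound}
\|\Delta^m_\tau\ell(c)\|_{(\U^s)^*}\le C\tau^\alpha\qquad
\text{for }\|c-c_0\|_s<r,\ 0<\tau<r .
\end{equation}
For $\alpha>\alpha_s$ this contradicts Lemma \ref{lem:layer}.

It remains to consider $\alpha=\alpha_s=m$. Let $\tilde\ell(\xi)=\ell(c_0+\xi d)$
for $\xi$ in a small open interval around $0$. For $\|g\|_s\le1$ the scalar
function $\tilde\ell(\cdot)g$ is continuous and uniformly bounded, and by
\eqref{ellbound} its $m$-th distributional derivative is bounded by $C$. Hence it
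is bounded in $W^m_\infty$, uniformly in $g$. Its derivatives thus define
$\tilde\ell^{(j)}(\xi)\in(\U^s)^*$ for $j<m$, and $\tilde\ell^{(m-1)}$ is
Lipschitz continuous in norm. A Lipschitz function of one real variable with
values in a reflexive space is differentiable almost everywhere \cite{DU}. At a
point $\xi$ of differentiability, Taylor's formula with integral remainder shows
that $\tilde\ell(\xi+\tau)$ equals a polynomial of degree at most $m$ in $\tau$
up to an error of norm $o(\tau^m)$. Therefore
\[
\|\Delta^{m+1}_\tau\ell(c_0+\xi d)\|_{(\U^s)^*}=o(\tau^m)=o(\tau^{\alpha_s}),
\]
which contradicts Lemma \ref{lem:layer} with $m+1$ in place of $m$.
\end{proof}

\begin{remark}\label{rem:norm}
In \cite{DHUU} the pressure is normalized by $\int_{[-1,1]^n}\pi(t,x,0-)\,dx=0$.
We have used the mean value on $\omega$, so that the definition of $\cJ$ does not
refer to the interface. Theorem \ref{thm:neg} holds for their normalization as
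well, if $Q_cg$ is normalized in the same way. Indeed, the functions in
\eqref{pilim} have bounded gradients in $L_p(J\times K)$. By the multiplicative
trace inequality, \eqref{pilim} then holds in $L_p(J\times K)$ for these
representatives, and the rest of the proof is unchanged. For smooth $\chi$ with
compact support and $q_d=0$, the resulting functional belongs to the class
treated in \cite[Sect.~4.2]{DHUU}.
\end{remark}

\subsection{Consequences for optimization methods}\label{sec:42}
Theorems \ref{thm:pos} and \ref{thm:neg} determine which of the spaces $\U^s$
provide the smoothness that a derivative based method requires.

\begin{corollary}\label{cor:opt}
Let $\rho_1\ne\rho_2$, let \eqref{init} hold with $\varepsilon_0$ as in Theorems
\ref{thm:pos} and \ref{thm:neg}, and consider \eqref{Jdef} on $U^s_{ad}$,
$s\ge0$.
\begin{itemize}
\item[a)] $\cJ$ is $k$ times continuously differentiable, $k\ge1$, if and only if
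$s>k-1+1/p$.
\item[b)] For $s\le1/p$, the directional derivative of $\cJ$ in direction $d$
fails to exist on a dense $G_\delta$ set of controls.
\item[c)] For $1/p<s\le1+1/p$, the derivative $\cJ'$ is not Lipschitz continuous
on any nonempty open set. For $s=1$ it is locally H\"older continuous with
exponent $1-1/p$, and on no nonempty open set with a larger exponent.
\end{itemize}
\end{corollary}
\begin{proof}
For a) apply both theorems with $\alpha=k$, and for b) apply Theorem
\ref{thm:neg} with $\alpha=1$. If $\cJ'$ is H\"older continuous near $c$ with
exponent $\theta\in(0,1]$, then $\Delta^2_\tau\cJ(c)=O(\tau^{1+\theta})$. Hence
c) follows from both theorems with $\alpha=1+\theta$.
\end{proof}

A convergence analysis that needs a Lipschitz continuous derivative of
\eqref{Jdef} on an open set of controls is therefore not available in
$L_p(J;H^1_p)$ when the densities differ, while $\cJ$ is twice continuously
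differentiable in $L_p(J;H^s_p)$ for $s>1+1/p$. The lower bound uses that these
norms do not penalize oscillations in time. It makes no assertion about control
spaces with additional time regularity, nor about whether a given optimal control
satisfies \eqref{blow}.

\end{document}
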